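# On the Computation and Sample Complexity of Deep Polynomial Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial neural network (PNN) with $n$ inputs, depth $d$ and activation $z^k$ computes a polynomial of degree $k^{d-1}$, so regression on monomials needs about $n^{k^{d-1}}$ samples. Norm-based bounds remove the depth from the sample complexity, but only for small weights and without an algorithm. We show that for typical networks at the standard weight scale, depth can be removed from the exponents of both the sample complexity and the running time. A single algorithm, using $n^{5/2+o(1)}$ noisy Gaussian examples and $O(n^9)$ operations, learns to vanishing error a network of any fixed depth with Gaussian weights and biases and widths proportional to $n$. It is not told the depth, the widths or the activations. The guarantee holds for every $k\ge2$, and more generally for all measurable non-affine activations of polynomial growth.

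## 1 Introduction

Deep networks represent complicated functions with few parameters, and PNNs make this concrete. With $n$ inputs, widths of order $n$, depth $d$ and activation $z^k$, a PNN has $O(dn^2)$ parameters. The function it computes lies in a space of polynomials whose dimension is of order $n^{k^{d-1}}$. A basic question is which of these two numbers governs the cost of learning.

Pan and Zhang [21] ask for an understanding of both the computation and the sample complexity of PNNs, and they give a depth-independent bound on the Rademacher complexity. That bound requires entrywise weight norms that do not grow with the width. Parameter counting [3] has no such restriction, but neither approach says how to find a good predictor. The general algorithmic method is regression on all monomials [19], whose exponent is exponential in the depth.

In this paper we show that, for random networks and Gaussian inputs, the exponent need not depend on the depth or the degree at all. At every fixed depth, $n^{5/2+o(1)}$ examples and $O(n^9)$ operations give vanishing error (Theorem 4.10). This sample size is within a factor $n^{1/2+o(1)}$ of the number of parameters. There are two reasons why this is possible. First, neurons in all layers leave a rank-one trace in the *third* moment of the data. Second, these traces let us multiply features of the same neuron without identifying the neuron. We can therefore pass from each degree to the next while keeping only slightly more than $n$ features. Neither reason is special to polynomials, so the same algorithm also learns ReLU, sigmoid and threshold networks.

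## 2 Preliminaries

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. For a symmetric 3-tensor $T$, the matrix $T(\xi)$ is its contraction with $\xi$, and $\|T\|$ is its operator norm as an $n\times n^2$ matrix.

**Networks.** Fix a depth $d=L+1\ge2$, a number $\beta>0$, and Borel functions $\sigma_1,\dots,\sigma_L$ with $|\sigma_\ell(z)|\le C(1+|z|)^C$. We assume that no $\sigma_\ell$ is almost everywhere equal to an affine function. The widths satisfy $n_0=n$ and $n/C\le n_\ell\le Cn$. The network is
$$z^1=W_1x+b_1,\qquad z^{\ell+1}=W_{\ell+1}\sigma_\ell(z^\ell)+b_{\ell+1},\qquad f(x)=\langle a,\sigma_L(z^L)\rangle .$$
The entries of $W_\ell$, $b_\ell$ and $a$ are independent centered Gaussians of variances $1/n_{\ell-1}$, $\beta^2$ and $1/n_L$. An example is a pair $(x,y)$, where $x\sim N(0,I_n)$ and $y$ is $f(x)$ plus independent centered Gaussian noise of fixed, possibly zero, variance. We count real arithmetic operations and charge cubic cost for a singular value decomposition.

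**Asymptotics.** We let $n\to\infty$. Constants may depend on the fixed data above and on any degree that is held fixed. "With high probability" means with probability tending to one. A random variable $X$ is *nondegenerate* if both $X$ and $1/X$ are $O_P(1)$.

We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $C'$ there is a $C$ such that $\|X\|\le(\log n)^CY$ outside an event of probability $n^{-C'}$. Such bounds hold for all neurons at once by a union bound. Recall that $\|W_\ell\|\prec1$ and $\|W_\ell\|=O_P(1)$.

**Polynomials.** For a smooth function $Y$ of $t\in\mathbb R^n$, let $[Y]_j$ be the degree-$j$ part of its Taylor series at $0$. We identify a vector $u$ with the linear form $\langle u,t\rangle$, so $u^2$ and $up$ denote quadratic forms. For a polynomial $q$, let $\partial_q=q(\nabla)$.

If $P(t)=\langle X,t^{\otimes j}\rangle$ with $X$ symmetric, put $\|P\|^2=j!\,\|X\|_F^2$, and declare different degrees orthogonal. Let $\omega=x+\mathrm i\zeta$, where $\zeta$ is an independent copy of $x$. We use the following standard facts about homogeneous real polynomials [15].

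- **(P1)** $\langle\partial_qP,P'\rangle=\langle P,qP'\rangle$. In degree $j$, $\sum_i\|\partial_iP\|^2=j\|P\|^2$.
- **(P2)** Multiplication, as a linear map on the Hilbert tensor product of degrees $j$ and $j'$, has norm at most $2^{(j+j')/2}$.
- **(P3)** In degree $j$, $\mathbb E\,P(\omega)\overline{P'(\omega)}=2^j\langle P,P'\rangle$ and $\mathbb E|P(\omega)|^4\le C^j\|P\|^4$, with $C$ absolute.
- **(P4)** The map $\mathcal HP(x)=\mathbb E_\zeta P(x+\mathrm i\zeta)$ is an isometry from degree $j$ onto the $j$-th Hermite subspace of Gaussian $L^2$.

Thus $f=\sum_j\mathcal Hf_j$ for unique homogeneous polynomials $f_j$. Given the network,
$$\mathbb E[yP(\omega)]=\langle f_j,P\rangle\qquad\text{for every $P$ homogeneous of degree $j$.}\tag{1}$$

**Matrix concentration** [24]. For fixed complex $d_1\times d_2$ matrices $X_i$, put $V=\max\{\|\sum X_iX_i^*\|,\|\sum X_i^*X_i\|\}$. If the $\eta_i$ are independent standard Gaussians, then
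$$\Pr\Big(\big\|\textstyle\sum\eta_iX_i\big\|\ge s\Big)\le(d_1+d_2)e^{-s^2/2V}.\tag{2}$$
Suppose instead that the $X_i$ are independent and centered with $\|X_i\|\le R$, and define $V$ with expectations inside the norms. Then
$$\Pr\Big(\big\|\textstyle\sum X_i\big\|\ge s\Big)\le(d_1+d_2)e^{-s^2/(2V+2Rs/3)}.\tag{3}$$

## 3 Related Works

Golowich, Rakhlin and Shamir [13] introduced depth-independent norm-based bounds. Pan and Zhang [21] adapt their argument to $z^k$. For inputs of norm at most $B$ and entrywise weight norms $M(1)\le1/(2B)$ and $M(j)\le2^{k-1}$, they state a Rademacher bound of the form
$$\tilde O\Big(B\prod_jM(j)\cdot\min\big\{m^{-1/4},\sqrt{d/m}\big\}\Big)$$
for $m$ samples. Vardi, Shamir and Srebro [25] need only spectral norms, but their bound contains the factor $B^{k^{d-1}}$. In our setting the input norm and the Frobenius norms of the hidden layers are of order $\sqrt n$, so neither result gives a depth-independent exponent.

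On the computational side, tensor methods learn nondegenerate networks with one hidden layer [2, 16]. Worst-case ReLU networks with two hidden layers are hard to learn even for Gaussian inputs, under cryptographic assumptions [4]. This motivates random weights, for which the closest result is the following.

**Theorem 3.1** (Daniely, Srebro and Vardi [9]). *Fix a depth, a normalized Lipschitz activation and $\epsilon>0$. For every input distribution on the sphere of radius $\sqrt n$, sufficiently wide random bias-free networks of size $\bar n$ can be learned to expected error $\epsilon$ with $\bar n^{\mathrm{poly}(1/\epsilon)}$ samples and time.*

Their method is polynomial regression, so the exponent grows as $\epsilon\to0$. Kernel methods share this limitation [12]. Our result assumes Gaussian inputs, biases and proportional widths. In return, its exponents are absolute constants.

Cui, Krzakala and Zdeborová [5] study deep random networks of proportional width. They predict that $O(n)$ examples reveal only a linear approximation, and they explore larger samples numerically. Other positive results for deep targets rely on additional structure: skip connections with an information gap [1], narrow intermediate representations [6, 22], a hierarchy of labels [7], or input convexity together with active queries [23].

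Several of our tools come from earlier work.

- The covariance recursion of Section 4.1 is the usual one for wide networks [8].
- The vectors $u_v$ below are a version of the entangled weights of [11], which are recovered there from Hessian queries.
- The operator $\sum_iT(e_i)\otimes T(e_i)$ comes from tensor PCA [14].
- Low-dimensional spaces containing high tensor powers appear in [10, 17], and building features degree by degree from products appears in [18].
- Lemma 4.3(i) follows the idea of [20], and Lemma 4.7 uses Maurey's sampling argument.

## 4 Improved Computation and Sample Complexity for Polynomial Neural Networks

We first describe the Hermite expansion of a deep network. We then give the algorithm and its analysis.

### 4.1 Hermite Structure of Deep Networks

For $r\in[0,1]$ define
$$\kappa_1(r)=\beta^2+r,\qquad\kappa_{\ell+1}(r)=\beta^2+\mathbb E\,\sigma_\ell(X)\sigma_\ell(X'),$$
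where $(X,X')$ is centered Gaussian with variances $\kappa_\ell(1)$ and covariance $\kappa_\ell(r)$. By Mehler's formula, each $\kappa_\ell$ is a nonconstant power series with nonnegative coefficients that converges at $1$. With $\eta$ standard normal, put
$$s_\ell^2=\kappa_\ell(1)-\kappa_\ell(0)>0,\qquad\varphi_\ell(z)=\mathbb E\,\sigma_\ell(z+s_\ell\eta).$$
Each $\varphi_\ell$ is analytic, and its derivatives have polynomial growth. It is not affine, because its derivatives at $0$ are nonzero multiples of the Hermite coefficients of $\sigma_\ell(s_\ell\,\cdot)$. We omit the layer index of $\varphi$ when it is clear.

The *smoothed network* has the same weights as $f$:
$$\mu^1(t)=W_1t+b_1,\qquad\mu^{\ell+1}=W_{\ell+1}\varphi(\mu^\ell)+b_{\ell+1},\qquad F=\langle a,\varphi(\mu^L)\rangle .$$
By convention $\varphi(\mu^0)=t$. The smoothed network is used only in the analysis. The next lemma, proved in the Supplement, says that its Taylor series approximates the Hermite expansion of $f$.

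**Lemma 4.1.**

1. *For fixed $j\ge1$, $\mathbb E\|f_j-[F]_j\|^2=O(n^{-9/10})$.*
2. *For $r\in[0,1]$, $\mathbb E\sum_jr^j\|f_j\|^2\to\kappa_d(r)-\beta^2$. Moreover $\lim_{J\to\infty}\limsup_n\mathbb E\sum_{j>J}\|f_j\|^2=0$.*
3. *$\mathbb Ey^4=O(1)$ and $y\prec1$.*

For a neuron $v$ in layer $\ell(v)$, define
$$J_v^{\ell(v)}=e_v,\qquad J_v^\ell=\varphi'(\mu^\ell)\odot W_\ell J_v^{\ell-1}\quad(\ell>\ell(v)),\qquad G_v=\sqrt n\,\langle a,J_v^L\rangle .$$
Thus $G_v(t)/\sqrt n$ is the derivative of $F$ with respect to the output of $v$. The chain rule gives
$$G^L=\sqrt n\,a,\qquad G^{\ell-1}=W_\ell^{\mathsf T}\big(\varphi'(\mu^\ell)\odot G^\ell\big),\qquad\sqrt n\,\nabla F=W_1^{\mathsf T}\big(\varphi'(\mu^1)\odot G^1\big),\tag{4}$$
$$\sqrt n\,\partial_\xi^2F=\sum_oG_o\,\varphi''(\mu_o)(\partial_\xi\mu_o)^2,\tag{5}$$
where $o$ ranges over all hidden neurons. Put
$$\alpha_{v,r}=\varphi^{(r)}(\mu_v(0)),\qquad u_v=[\mu_v]_1,\qquad g_v=[G_v]_1,$$
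$$p_v=[\varphi''(\mu_v)G_v]_1=\alpha_{v,3}G_v(0)\,u_v+\alpha_{v,2}\,g_v .$$
We often drop the subscript $v$. In layer $L$ the function $G_v$ is constant, so $g_v=0$.

A neuron is *active* unless it lies in layer $L$ and $\varphi_L$ is quadratic. In statements that hold in probability, $v$ is chosen uniformly from a fixed layer, independently of everything else.

**Lemma 4.2.** *For fixed $j,r\ge0$, the quantities $\|[\mu_v]_j\|$, $\|[G_v]_j\|$ and $|\alpha_{v,r}|$ are $\prec1$ and have bounded moments of every order. If $v$ is active, then $\alpha_2$ and $\|u\|$ are nondegenerate. So is $\|g\|$ when $\ell(v)<L$, and so is $\alpha_3G_v(0)$ when $\ell(v)=L$.*

*Proof.* Call a quantity moderate if it is $\prec1$ and has bounded moments. Products, averages and polynomially bounded functions of uniformly moderate quantities are moderate. So is the norm of a conditionally centered Gaussian vector whose conditional second moment is moderate.

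Given the lower layers, $[\mu_v]_j$ is centered Gaussian. Its second moment is at most $\beta^2$ plus the average of $\|[\varphi(\mu_o)]_j\|^2$ over the previous layer. Induction on the layer, with (P2), handles $\mu_v$ and $\alpha_{v,r}$.

For $o$ in a layer $\ell>\ell(v)$, put $I_o=\sqrt n\,(W_\ell J_v^{\ell-1})_o$. If $\ell=\ell(v)+1$, this is a Gaussian number with variance of order one. For larger $\ell$, $[I_o]_j$ is conditionally centered Gaussian, with second moment equal to the average of $\|[\varphi'(\mu_{o'})I_{o'}]_j\|^2$ over layer $\ell-1$. The same description applies to $G_v$, with $a$ in place of a row of $W_\ell$. Hence all these quantities are moderate.

For the lower bounds we use three facts.

- A centered Gaussian vector satisfies $\Pr(\|X\|^2\le\epsilon\,\mathbb E\|X\|^2)\le e\sqrt\epsilon$, since $\mathbb Ee^{-s\|X\|^2}\le(1+2s\,\mathbb E\|X\|^2)^{-1/2}$.
- If $X_o\ge0$ and $1/X_o=O_P(1)$ for a uniformly random $o$, then the average of the $X_o$ has reciprocal $O_P(1)$. This is Markov's inequality applied to the fraction of small terms.
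- Given all parameters except the bias of $o$, the variable $\mu_o(0)$ has density at most $1/\beta$. Since it is $O_P(1)$, any analytic function of it that is not identically zero is nondegenerate.

The third fact covers $\alpha_1$ and $\alpha_2$, and also $\alpha_3$ in an active last layer, where $G_v(0)=\sqrt n\,a_v$ is nondegenerate. The first two facts then show, by induction on the layer, that $\|u_o\|$ and $I_o(0)$ are nondegenerate.

It remains to treat $\|g_v\|$ for $\ell(v)<L$. By the same two facts, it suffices to bound below, for $o$ in layer $L$, the norm of
$$[\varphi'(\mu_o)I_o]_1=\varphi''(c)\,I_o(0)\,u_o+\varphi'(c)\,[I_o]_1,\qquad c=\mu_o(0).$$
Projecting on $u_o$ gives the lower bound $|I_o(0)|\,\|u_o\|\,|\varphi''(c)+\theta\varphi'(c)|$, where $\theta$ does not depend on the bias of $o$. We claim that, for every $R$,
$$\sup_\theta\ \mathrm{Leb}\{|c|\le R:\ |\varphi''(c)+\theta\varphi'(c)|\le\epsilon\}\to0\qquad(\epsilon\to0).$$
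Otherwise, normalizing $(1,\theta)$ and passing to a limit gives a nontrivial combination of $\varphi''$ and $\varphi'$ that vanishes on a set of positive measure, hence everywhere. Then $\varphi'$ is a multiple of an exponential. Polynomial growth forces it to be constant, a contradiction. The density bound now finishes the proof. ∎

For a tensor $X$ with at least two modes, let $\|X\|_\star$ be the largest operator norm obtained by splitting its modes into two nonempty groups. Symmetrizing some of the modes does not increase this norm.

**Lemma 4.3.** *Consider tensors of fixed order whose modes have dimension $O(n)$.*

*(i) Contracting one mode of $X$ with one mode of $Y$ gives a tensor of norm at most $\|X\|_\star\|Y\|_\star$.*

*(ii) $\|\sum_ic_ie_i^{\otimes r}\|_\star=\|c\|_\infty$ for $r\ge2$.*

*(iii) If $X$ has at least three modes, contracting one of them with an independent standard Gaussian vector gives a tensor of norm $\prec\|X\|_\star$.*

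*Proof.* For (i), split the remaining modes into rows and columns. Both groups are nonempty, and both tensors have a remaining mode. After transposing if necessary, $X$ therefore has a column mode and $Y$ has a row mode. The matrix then factors as $(I\otimes Y')(X'\otimes I)$, where the contracted mode is a row mode of $X'$ and a column mode of $Y'$. Both $X'$ and $Y'$ are admissible splittings.

Part (ii) is immediate. For (iii), apply (2) to each splitting. The two terms in $V$ are the squared norms of $X$ with the contracted mode placed among the columns or among the rows. ∎

For $j\ge1$, define a linear map on quadratic forms by
$$B_jq=\sqrt n\,\partial_q[F]_{j+2}.$$
The next lemma is the main structural fact. Two derivatives in suitable directions isolate a single neuron, however deep it lies.

**Lemma 4.4.** *Fix $j\ge1$.*

*(a) $\|B_j\|\prec1$. Each of the five matrices with rows $u_v$, $g_v$, $p_v$, $u_v^2$ or $u_vp_v$, indexed by $v$, has operator norm $\prec1$.*

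*(b) $\langle u_o,g_v\rangle\prec n^{-1/2}$ for all $o$ and $v$.*

*(c) Uniformly over unit vectors $\xi$,*
$$B_j(u\xi)=\|u\|^2\Big(\langle u,\xi\rangle\,[\varphi''(\mu_v)G_v]_j+\langle g,\xi\rangle\,[\varphi'(\mu_v)]_j\Big)+O_\prec(n^{-1/2}).$$

*(d) $B_1(g^2)\prec n^{-1/2}$.*

*Proof.* A vector of homogeneous polynomials of degree $i\ge1$ is a tensor with $i+1$ modes. We use three terms, each referring to every fixed degree.

- A vector $Y$ of functions is *tame* if $\|[Y]_i\|_\star\prec1$ for $i\ge1$.
- It is *thin* if $\|[Y]_i\|_\star\prec n^{-1/2}$ for $i\ge1$.
- A scalar function $Y$ is *flat* if $\|[Y]_i\|_\star\prec n^{-1/2}$ for $i\ge2$.

An entrywise product is a contraction with a diagonal 3-tensor. By Lemma 4.3, $\|\cdot\|_\star$ is therefore submultiplicative under entrywise products of parts of positive degree. Entrywise multiplication by a constant vector $c$ costs a factor $\|c\|_\infty$.

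*(a)* The entries of $\varphi^{(r)}(\mu^\ell(0))$ and $G^\ell(0)$ are $\prec1$. Taylor expansion and induction on $\ell$ show that $\mu^\ell$ and $\varphi^{(r)}(\mu^\ell)$ are tame. By (4), so is $G^\ell$. This bounds the five matrices. Lemma 4.3(iii), applied to $a$, shows that $F$ is flat, which bounds $B_j$. Applied to the incoming weights of $v$, it shows that $\mu_v$ is flat.

*(b)* The same product rules give the following implication:
$$Y\text{ thin and }\|W_\ell Y(0)\|_\infty\prec n^{-1/2}\quad\Longrightarrow\quad\varphi'(\mu^\ell)\odot W_\ell Y\text{ thin}.\tag{6}$$
The constant vector $e_v$ is thin. Each $J_v^{\ell-1}(0)$ has norm $\prec1$ and is independent of $W_\ell$, so (6) applies in every layer above $v$. Thus $J_v^L$ is thin. It is independent of $a$, so $G_v$ is flat. Also, given the hidden layers, $g_v$ is centered Gaussian with covariance of norm $\prec1/n$. This proves (b).

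*(c)* We first note that
$$\langle u_o,u_v\rangle\prec n^{-1/2}\qquad(o\ne v).\tag{7}$$
Indeed, by symmetry assume $\ell(o)\le\ell(v)$. The left side is the inner product of the incoming weights of $v$ with a vector of norm $\prec1$ that is independent of them.

Let $Y^\ell=\partial_u\varphi(\mu^\ell)$, with $u=u_v$. Then $Y^0=u$ and $Y^\ell=\varphi'(\mu^\ell)\odot W_\ell Y^{\ell-1}$. The entries of $W_\ell Y^{\ell-1}(0)$ are the numbers $\langle u_o,u\rangle$. By (6) and (7), $Y^\ell$ is thin for $\ell<\ell(v)$. In layer $\ell(v)$ only the entry $o=v$ is large, so
$$Y^{\ell(v)}=\|u\|^2\big(\varphi'(\mu_v)-\alpha_1\big)e_v+\tilde Y,$$
where $\tilde Y$ is thin and $\tilde Y(0)=Y^{\ell(v)}(0)$.

The recursion is linear, so we propagate the two terms separately. The second term keeps the same value at $0$ as $Y^\ell$, so it stays thin by (6) and (7). It is also independent of $a$. Hence
$$\sqrt n\,\partial_uF=\|u\|^2\big(\varphi'(\mu_v)-\alpha_1\big)G_v+R_v,\qquad R_v\text{ flat}.$$
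Now apply $\partial_\xi$. If $Y$ is flat, every part of positive degree of $\partial_\xi Y$ is $O_\prec(n^{-1/2})$, uniformly over unit $\xi$. Up to this error, $\partial_\xi\mu_v=\langle u,\xi\rangle$, $\partial_\xi G_v=\langle g,\xi\rangle$, and $\partial_\xi R_v$ is constant. The product rule and (P2) give (c).

*(d)* By (b) and (6), every $\partial_g\mu^\ell$ is thin. The degree-one part of (5) is
$$B_1(g^2)=\sum_o\langle u_o,g\rangle^2p_o+2\sum_oG_o(0)\,\alpha_{o,2}\,\langle u_o,g\rangle\,[\partial_g\mu_o]_1 .$$
In the first sum, the coefficient vector has norm $\prec n^{-1/2}$ and the matrix $(p_o)$ has norm $\prec1$. In the second, the coefficient vector has norm $\prec1$ and the matrix has norm $\prec n^{-1/2}$. ∎

Let $T=\sqrt n\,\nabla^3[F]_3$. Then $T(\xi)\xi'=B_1(\xi\xi')$ and $\|T\|\prec1$.

**Lemma 4.5.** *Let $v$ be active. Put $\xi=g$ if $\ell(v)<L$, and $\xi=u$ otherwise. Then $\langle p,\xi\rangle$ and $\|p\|$ are nondegenerate, and*
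$$\big\|T(\xi)T(u)-\|u\|^4\langle p,\xi\rangle\,up^{\mathsf T}\big\|_F\prec n^{-1/2}.$$

*Proof.* In the first case $\langle p,\xi\rangle=\alpha_2\|g\|^2+o_P(1)$, by Lemma 4.4(b). In the second it equals $\alpha_3G_v(0)\|u\|^2$. Lemma 4.2 gives both nondegeneracy claims.

By Lemma 4.4(c) with $j=1$, and symmetry,
$$T(u)=\|u\|^2\big(up^{\mathsf T}+\alpha_2\,gu^{\mathsf T}\big)+H,\qquad\|H\|\prec n^{-1/2}.$$
Multiply on the left by $T(\xi)$. The last term contributes $\|T(\xi)H\|_F\le\|T(\xi)\|_F\|H\|\prec n^{-1/2}$. Both $T(\xi)g$ and $\langle u,\xi\rangle g$ are $O_\prec(n^{-1/2})$, either by Lemma 4.4(b, d) or because $g=0$. Finally,
$$T(\xi)u=T(u)\xi=\|u\|^2\langle p,\xi\rangle\,u+O_\prec(n^{-1/2}).\qquad∎$$

**Remark 4.1.** The matrix $H$ is small only in operator norm. Multiplying two slices of $T$ turns this into smallness in Frobenius norm, which the algorithm needs.

### 4.2 Depth-Independent Computation and Sample Complexity

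The parameters depend only on $n$:
$$K=e^{(\log n)^{1/3}},\quad\tau=e^{-(\log n)^{2/3}},\quad m=\lceil n^{5/2}\tau^{-2}\rceil,\quad N=\lceil n^{1.1}\rceil,\quad D=\lfloor\log\log n\rfloor .$$
For every fixed $C$ we have $(\log n)^C=o(K)$, $\tau K^C\to0$ and $\tau^{-C}=n^{o(1)}$. A *batch* consists of $m$ fresh examples, each with its own $\omega=x+\mathrm i\zeta$. We write $\hat{\mathbb E}$ for a batch average.

**Step 1: a copying map.** From two batches, compute independent copies $\hat T,\hat T'$ of $\sqrt n\,\hat{\mathbb E}[y\,\omega^{\otimes3}]$. Form the $n^2\times n^2$ matrix
$$\hat A=\mathrm{Re}\sum_i\hat T(e_i)\otimes\hat T'(e_i).$$
Let $\Pi$ project onto its left singular vectors with singular value at least $\tau$. Define a symmetric matrix $\Gamma$ by $\xi^{\mathsf T}\Gamma\xi=\sum_i\|\Pi(\xi\otimes e_i)\|^2$. Let $Q$ project onto the eigenvectors of $\Gamma$ with eigenvalue at most $\tau^{-6}$. For $\zeta\in\mathbb R^n$, put
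$$\Delta_\zeta\,\xi=\Pi(Q\xi\otimes\zeta).$$

**Step 2: tensor spaces.** Given vectors $\zeta_1,\zeta_2,\dots$, let $Z_1=\zeta_1$, and obtain $Z_{s+1}$ by applying $\Delta_{\zeta_{s+1}}$ to the last mode of $Z_s$. For $R\le D$ and $w\in\{1,2\}^R$, split the modes of $Z_{2R}$ into consecutive pairs. In pair $s$, keep mode number $w_s$ and contract the other with a further vector. The result $Z_w\in(\mathbb R^n)^{\otimes R}$ is multilinear in $3R$ vectors. Let $\mathcal U_R$ be the span, over all $w$, of $N$ independent evaluations of $Z_w$ at standard Gaussian vectors.

**Step 3: feature spaces.** Let $\mathcal V_0$ be the constants and $\mathcal V_1$ the linear forms, with their standard bases. Let $E_1$ be the identity on linear forms. For $j=2,\dots,D$, do the following.

1. For each composition $j=j_1+\dots+j_r$ with $r\ge2$ positive parts, consider the linear map
$$\xi_1\otimes\dots\otimes\xi_R\mapsto E_{j_1}(\cdot)\cdots E_{j_r}(\cdot).\tag{8}$$
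The vectors are used in order: $E_1$ takes one vector, and every other factor takes the product of two. This determines $R\le j$. Let $\mathcal V_j$ be the span of the images of the spaces $\mathcal U_R$ under these maps. Then $\dim\mathcal V_j\le4^jN$.
2. Choose a basis $(P_{j,b})_b$ of $\mathcal V_j$ that is orthonormal for the average of $2^{-j}\mathrm{Re}\,P(\omega)\overline{P'(\omega)}$ over $n^3$ simulated draws of $\omega$. Let $\Phi_j$ be the linear map $e_b\mapsto P_{j,b}$.
3. From a new batch, form the matrix with entries $\sqrt n\,\mathrm{Re}\,\hat{\mathbb E}[y\,P_{j,b}(\omega)P_{2,c}(\omega)]$. Replace each singular value above $K$ by $K$, and call the result $M_j$. Put $E_j=\Phi_jM_j\Phi_2^*$.

**Step 4: output.** From a last batch, form
$$\hat F(t)=\hat{\mathbb E}[y]+\sum_{j=1}^D\frac1j\sum_{i,b}t_iP_{j-1,b}(t)\;\mathrm{Re}\,\hat{\mathbb E}\big[y\,\omega_iP_{j-1,b}(\omega)\big].$$
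Draw fresh standard Gaussian vectors $\zeta_1,\dots,\zeta_n$, and output $\hat f(x)=\frac1n\sum_s\mathrm{Re}\,\hat F(x+\mathrm i\zeta_s)$.

In the analysis we write $\bar u=u/\|u\|$ and $\bar p=p/\|p\|$.

**Lemma 4.6.** *For active $v$, with high probability,*
$$\|\Delta_{\bar p}\,\bar u-\bar u\otimes\bar p\|+\|\Delta_{\bar u}\,\bar p-\bar p\otimes\bar u\|\le\tau K.$$

*Proof.* By (1), the mean of $\hat T$ given the network is $T^f=\sqrt n\,\nabla^3f_3$. Lemma 4.1 gives $\|T^f-T\|_F=O_P(n^{1/20})$. Put $A=\sum_iT^f(e_i)\otimes T^f(e_i)$. Below, $\Lambda$ denotes a power of $\log n$ that may change from line to line.

*Sampling error.* By Lemma 4.1(3) and Markov's inequality, we may condition on a network for which $\mathbb Ey^4\le\Lambda$ and $\Pr(|y|>\Lambda)\le n^{-20}$. Fix a complex symmetric 3-tensor $S$. By (2), outside probability $O(n^{-20})$ an example satisfies
$$|y|\le\Lambda,\qquad\|\omega\|^2\le\Lambda n,\qquad\|S(\omega)\|\le\Lambda\|S\|.$$
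We truncate the summands below to this event. With high probability no summand changes, and by Cauchy–Schwarz the change in the means is negligible.

We have $\mathbb E\,\omega\omega^*=2I$ and $\mathbb E(\omega\otimes\omega)(\omega\otimes\omega)^*\preceq8I$. Thus the truncated matrix $y\,\omega(\omega\otimes\omega)^{\mathsf T}$ has norm at most $\Lambda n^{3/2}$ and variance parameter at most $\Lambda n^2$. For $y\,\omega\omega^{\mathsf T}\otimes S(\omega)$, the corresponding bounds are $\Lambda n\|S\|$ and $\Lambda n\|S\|^2$. By (3), with high probability,
$$\|\hat T-T^f\|\le\frac{\Lambda n^{3/2}}{\sqrt m},\qquad\Big\|\sum_i(\hat T-T^f)(e_i)\otimes S(e_i)\Big\|\le\frac{\Lambda n\|S\|}{\sqrt m}.$$
The same bounds hold for $\hat T'$. In particular, both $\|T^f\|$ and $\|\hat T'\|$ are at most $\Lambda n^{3/2}/\sqrt m$. Apply the second bound to $\hat T$ with $S=\hat T'$, and to $\hat T'$ with $S=T^f$. This gives
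$$\|\hat A-A\|\le\Lambda n^{5/2}/m\le\tau/2.\tag{9}$$

*The projection $\Pi$.* The quantity $\|A\|_F^2$ is the fourth power of the Schatten 4-norm of $T^f$, viewed as an $n\times n^2$ matrix. Hence
$$\|A\|_F^2\le8\big(n\|T\|^4+\|T^f-T\|_F^4\big)\le\Lambda n.$$
By (9) and Weyl's inequality, $\operatorname{rank}\Pi\le4\|A\|_F^2/\tau^2\le n\tau^{-3}$. Also $\|(I-\Pi)A\|\le2\tau$.

Viewed as a matrix, $A(\xi\otimes u)$ equals $T^f(\xi)T^f(u)$. By Lemma 4.4(a), the average over $v$ of
$$\|(T^f-T)(u_v)\|_F^2+\|(T^f-T)(g_v)\|_F^2$$
is $O_P(\Lambda n^{-9/10})$. So Lemma 4.5 holds for $T^f$, with error $O_P(n^{-2/5})$. Dividing by the nondegenerate factors gives
$$\|(I-\Pi)(\bar u\otimes\bar p)\|=O_P(\Lambda\tau).$$
Using $A(u\otimes\xi)$ gives the same bound for $\bar p\otimes\bar u$.

*The projection $Q$.* Since $\operatorname{tr}\Gamma=\operatorname{rank}\Pi$, the rank of $I-Q$ is at most $n\tau^3$. By Lemma 4.4(a), the average of $\|(I-Q)u_v\|^2+\|(I-Q)p_v\|^2$ is at most $\Lambda\tau^3$. Thus $Q$ moves $\bar u$ and $\bar p$ by $o_P(\tau)$, and the lemma follows. ∎

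**Lemma 4.7.** *Fix $R$ and let $v$ be active. Every tensor $\xi_1\otimes\dots\otimes\xi_R$ with all $\xi_s\in\{\bar u,\bar p\}$ lies within $O_P(\tau K)$ of $\mathcal U_R$.*

*Proof.* For a unit vector $\zeta$ we have $\|\Delta_\zeta\|\le1$. By Lemma 4.6, evaluating $Z_{2R}$ at $\bar u,\bar p,\bar u,\bar p,\dots$ gives $(\bar u\otimes\bar p)^{\otimes R}$ up to an error $2R\tau K$. So for a suitable $w$ and suitable unit vectors $\theta_1,\dots,\theta_{3R}\in\{\bar u,\bar p\}$, the tensor $Z_w(\theta)$ is within $2R\tau K$ of the target.

For Gaussian $\zeta$ we have $\mathbb E\,\Delta_\zeta^{\mathsf T}\Delta_\zeta=Q\Gamma Q\preceq\tau^{-6}I$. Contraction with an independent standard Gaussian vector preserves the expected squared norm. At Gaussian arguments, therefore, $\mathbb E\|Z_w\|^2\le n\tau^{-12R}$.

By multilinearity, $Z_w(\zeta)\prod_s\langle\zeta_s,\theta_s\rangle$ has mean $Z_w(\theta)$. Its second moment is at most $3^{3R}\,\mathbb E\|Z_w\|^2$, because $\mathbb E\langle\zeta_s,\theta_s\rangle^2\zeta_s\zeta_s^{\mathsf T}\preceq3I$. Its average over the $N$ draws of Step 2 lies in $\mathcal U_R$ and has mean squared error at most $n^{-0.1+o(1)}=o(\tau^2)$. ∎

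Let $\mathsf P_j$ be the orthogonal projection onto $\mathcal V_j$, and put $\tilde{\mathsf P}_j=\Phi_j\Phi_j^*$.

**Lemma 4.8.** *With high probability, $\|\tilde{\mathsf P}_j-\mathsf P_j\|\le n^{-1/3}$ for all $j\le D$. For fixed $j\ge2$, active $v$ and $q\in\{\bar u^2,\bar u\bar p\}$,*
$$\|E_jq-B_jq\|\le\operatorname{dist}(B_jq,\mathcal V_j)+o_P(1).$$

*Proof.* Take an orthonormal basis of $\mathcal V_j$. By (P3), its empirical Gram matrix has expected squared Frobenius distance at most $C^jN^2/n^3\le n^{-0.8+o(1)}$ from the identity. On $\mathcal V_j$, the operator $\tilde{\mathsf P}_j$ is the inverse of this Gram matrix. Markov's inequality and a union bound prove the first claim.

By (1) and (P1), the matrix in Step 3, before its singular values are lowered, has mean $\Phi_j^*B_j^f\Phi_2$, where $B_j^fq=\sqrt n\,\partial_qf_{j+2}$. Lemma 4.1 gives $\|B_j^f-B_j\|_F^2=O_P(n^{0.1})$. By (P2), (P3) and Cauchy–Schwarz, the squared Frobenius norm of the sampling error is $O_P(nN^2/m)=O_P(n^{0.7})$.

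Lowering the singular values is the Frobenius projection onto the convex set $\{M:\|M\|\le K\}$. With high probability this set contains $\Phi_j^*B_j\Phi_2$, by Lemma 4.4(a). Hence
$$\|E_j-\tilde{\mathsf P}_jB_j\tilde{\mathsf P}_2\|_F^2=O_P(n^{0.7}).$$
Now write
$$E_jq-B_jq=(E_j-\tilde{\mathsf P}_jB_j\tilde{\mathsf P}_2)q+\tilde{\mathsf P}_jB_j(\tilde{\mathsf P}_2-I)q+(\tilde{\mathsf P}_j-I)B_jq .$$
With $u_v^2$ or $u_vp_v$ in place of $q$, the first term has mean square $O_P(n^{-1/4})$ over $v$, by Lemma 4.4(a). Normalizing costs a factor $O_P(1)$. The second term is $O_P(\tau K^2)$, since $q$ is within $O_P(\tau K)$ of $\mathcal V_2$ by Lemma 4.7. The third has norm $\operatorname{dist}(B_jq,\mathcal V_j)+o_P(1)$. ∎

Call a homogeneous polynomial $P_v$ of degree $j$ *captured* if $\operatorname{dist}(P_v,\mathcal V_j)=o_P(1)$.

**Lemma 4.9.** *For every fixed $j\ge0$,*
$$\sum_{i=1}^n\operatorname{dist}\big(\partial_i[F]_{j+1},\mathcal V_j\big)^2=o_P(1).$$

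*Proof.* The cases $j\le1$ are trivial. For active $v$ we use two further notions.

- A *local product* is a product of at least two of the polynomials $[\mu_v]_i$ and $[G_v]_i$, $i\ge1$.
- A homogeneous polynomial is *generated* if it is within $o_P(1)$ of a linear combination, with $O_P(1)$ coefficients, of products of the same total degree whose factors are among
$$\bar u,\qquad\bar p,\qquad E_i(\bar u^2),\qquad E_i(\bar u\bar p)\qquad(i\ge2).$$

We show by induction on $j$ that $[\mu_v]_j$ and $[G_v]_j$ are generated for active $v$. The stated bound is obtained along the way. For $j=1$, use $u=\|u\|\bar u$ and $g=(p-\alpha_3G_v(0)u)/\alpha_2$. Now let $j\ge2$, and assume the claim in lower degrees.

*Local products of degree $j$ are captured.* By induction, Lemma 4.2 and (P2), such a product is generated using only products with at least two factors. Each of these is the image of a tensor from Lemma 4.7 under a map (8). That map has norm $O(K^j)$, so the distance to $\mathcal V_j$ is $O_P(\tau K^{j+1})=o_P(1)$.

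*The polynomials $[\mu_v]_j$ and $[G_v]_j$ are captured in every layer.* Suppose that $P_o$ is captured for $o$ in some layer and has bounded fourth moment. By uniform integrability, the layer average of $\operatorname{dist}(P_o,\mathcal V_j)^2$ is $o_P(1)$. For any matrix $W$,
$$\sum_i\operatorname{dist}\big((WP)_i,\mathcal V_j\big)^2\le\|W\|^2\sum_o\operatorname{dist}(P_o,\mathcal V_j)^2.\tag{10}$$
So capture is preserved by the weight matrices and their transposes. This step needs no independence between $\mathcal V_j$ and the weights.

We have $[\mu^1]_j=0$. Below layer $L$ every neuron is active, and $[\varphi(\mu_v)]_j$ equals $\alpha_1[\mu_v]_j$ plus a combination of local products. Going up through the layers shows that every $[\mu_v]_j$ is captured.

Next, $[G^L]_j=0$, and
$$[\varphi'(\mu_v)G_v]_j=\alpha_1[G_v]_j+\alpha_2G_v(0)[\mu_v]_j+\text{a combination of local products}.$$
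For inactive $v$ the last term is absent, since $\varphi'$ is affine and $G_v$ is constant. Going down through (4) shows that $[G_v]_j$ and $[\varphi'(\mu_v)G_v]_j$ are captured in every layer. The last identity in (4), together with (10), gives the stated bound in degree $j$.

*They are generated for active $v$.* Up to combinations of local products,
$$X:=[\varphi''(\mu_v)G_v]_j=\alpha_2[G_v]_j+\alpha_3G_v(0)[\mu_v]_j,\qquad Y:=[\varphi'(\mu_v)]_j=\alpha_2[\mu_v]_j.\tag{11}$$
Hence $X$ and $Y$ are captured. Lemmas 4.4(b, c) and 4.8 then give
$$E_j(\bar u^2)=\|u\|^2X+o_P(1),\qquad E_j(\bar u\bar p)=\|u\|\big(\langle u,\bar p\rangle X+\langle g,\bar p\rangle Y\big)+o_P(1).$$
So $X$ is generated.

If $\ell(v)<L$, then $\langle g,\bar p\rangle$ is nondegenerate by Lemma 4.5, so $Y$ is also generated. Since $\alpha_2$ is nondegenerate and local products are generated, we can solve (11) first for $[\mu_v]_j$ and then for $[G_v]_j$. If $\ell(v)=L$, then $[G_v]_j=0$ and $\alpha_3G_v(0)$ is nondegenerate, so $X$ alone gives $[\mu_v]_j$. This completes the induction. ∎

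We can now prove the main result.

**Theorem 4.10.** *The algorithm above uses $n^{5/2+o(1)}$ examples and $O(n^9)$ operations, and depends only on $n$ and the examples. For every fixed depth, and every choice of activations, $\beta$, widths and noise level allowed in Section 2,*
$$\mathbb E_x\big(\hat f(x)-f(x)\big)^2\to0$$
*in probability over the network, the examples and the randomness of the algorithm.*

*Proof. Accuracy.* By (1) and (P1), the polynomial multiplying $t_i/j$ in Step 4 has mean $\tilde{\mathsf P}_{j-1}\partial_if_j$. By (P2) and (P3), the total squared sampling error over all $i$ and $j$ is $O_P(C^DnN/m)=o_P(1)$. The constant term also has error $o_P(1)$.

Euler's identity gives $f_j=\frac1j\sum_it_i\partial_if_j$. By (P1), the map $(P_i)_i\mapsto\sum_it_iP_i$ into degree $j$ has norm $\sqrt j$. Together with Lemma 4.8, this gives
$$\|\mathcal H\hat F-f\|_{L^2}\le\Big(\sum_{j=1}^D\varepsilon_j+\sum_{j>D}\|f_j\|^2\Big)^{1/2}+o_P(1),\qquad\varepsilon_j=\frac1j\sum_i\operatorname{dist}(\partial_if_j,\mathcal V_{j-1})^2 .$$
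We always have $\varepsilon_j\le\|f_j\|^2$. For fixed $j$, Lemmas 4.1(1) and 4.9 give $\varepsilon_j=o_P(1)$. So for every fixed $J$, the expression in parentheses is at most $\sum_{j>J}\|f_j\|^2+o_P(1)$. By Lemma 4.1(2), it tends to zero in probability.

Finally, by (P3), the expected squared $L^2$ distance between $\hat f$ and $\mathcal H\hat F$, given $\hat F$, is at most $2^D\|\hat F\|^2/n=o_P(1)$.

*Cost.* There are at most $D+2$ batches, so the number of examples is $n^{5/2+o(1)}$. Step 1 takes $O(n^6)$ operations.

Tensors of high order are never written out. We store each $\Delta_\zeta$ as an array of size $n^3$, and each basis element of $\mathcal V_2$ as a matrix. Other polynomials are only evaluated at points $t\in\mathbb C^n$, in order of increasing degree. Given the values $P_{j,b}(t)$, the $n\times n$ matrix representing $q\mapsto(E_jq)(t)$ costs $n^{3.1+o(1)}$ operations.

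A spanning element of $\mathcal V_j$ is a chain $Z_{2R}$ in which each mode is either contracted with a vector or paired with another mode through such a matrix. The pairs occupy disjoint intervals of the chain. A left-to-right sweep therefore holds at most three modes at a time and costs $O(Dn^4)$. So all features at one point cost $n^{5.1+o(1)}$ operations. The algorithm evaluates them at $n^{3+o(1)}$ points, and the remaining linear algebra is cheaper. The total is $n^{8.1+o(1)}$, and $\hat f$ can be evaluated within the same bound. ∎

**Corollary 4.11.** *Fix $k\ge2$ and $d\ge2$, and let $f$ be the random PNN of Section 2 with $\sigma_\ell(z)=z^k$. Then $\mathbb E\|f_{k^{d-1}}\|^2$ converges to a positive constant, and $f$ is learned to vanishing error from $n^{5/2+o(1)}$ examples in $O(n^9)$ operations.*

*Proof.* By Mehler's formula, $\kappa_d$ is a polynomial of degree exactly $k^{d-1}$. Convergence on $[0,1]$ of power series with nonnegative coefficients implies convergence of each coefficient. Lemma 4.1(2) thus gives the first claim, and Theorem 4.10 gives the second. ∎

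**Remark 4.2.** The first claim shows that the top degree cannot be ignored. The algorithm learns a component lying in a space of dimension $\Theta(n^{k^{d-1}})$. Since the same algorithm works at every fixed depth, a diagonal argument also gives vanishing error along some sequence of depths $d(n)\to\infty$.

**Remark 4.3.** The theorem is asymptotic. Depth and activation affect how large $n$ must be to reach a given error, and we do not quantify this. The output is a polynomial computed by a small circuit, and we do not claim to recover the weights.

## 5 Conclusion and Future Work

We have shown that random PNNs of proportional width can be learned with sample and time exponents that depend on neither the depth nor the degree. The same algorithm works for all non-affine activations of polynomial growth.

Several questions are not answered here. The exponent $5/2$ is forced only by (9), which is the usual spectral threshold for third-order tensor PCA [14], and we prove no matching lower bound. Our proof uses the biases to obtain nondegeneracy. Without them, an even activation makes the third moment vanish, so Step 1 would have to change. It would also be valuable to extend the method to other input distributions and to obtain a polynomial dependence on $1/\epsilon$, as asked in [9].

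## 6 Supplement

*Proof of Lemma 4.1.* Given the input and the lower layers, each preactivation is centered Gaussian. Its variance is $\beta^2$ plus the mean square of the previous layer's outputs. Part (3) follows by induction on the layer, using polynomial growth.

*A coupling.* Fix $\rho_0<1$. All estimates below are uniform in $\rho\in[0,\rho_0]$. Define $\varphi_{\ell,\rho}$ and $F_\rho$ in the same way as $\varphi_\ell$ and $F$, but with
$$s_\ell(\rho)^2=\kappa_\ell(1)-\kappa_\ell(\rho^2).$$
This is a smooth positive function of $\rho$, and $F_0=F$.

Let $\zeta,x_1',x_2'$ be independent standard Gaussian vectors, and put $x_i=\rho\zeta+\sqrt{1-\rho^2}\,x_i'$. Run $f$ on $x_1$ and $x_2$, and run $F_\rho$ on $\rho\zeta$. Given the inputs and the lower layers, the triples of preactivations in layer $\ell$ are independent $N(0,\Sigma_\ell)$ vectors. Here $\Sigma_{\ell+1}$ is $\beta^2\mathbf 1\mathbf 1^{\mathsf T}$ plus the layer average of $VV^{\mathsf T}$, where a triple $(z_1,z_2,z_3)$ produces
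$$V=\big(\sigma_\ell(z_1),\ \sigma_\ell(z_2),\ \varphi_{\ell,\rho}(z_3)\big).$$
Write $\mathbb E[\Sigma_{\ell+1}\mid\Sigma_\ell]=\mathcal T_\ell(\Sigma_\ell)$.

Let $\Sigma_\ell^\circ$ be the covariance of
$$\big(X+s_\ell(\rho)\eta_1,\ X+s_\ell(\rho)\eta_2,\ X\big),$$
where $X\sim N(0,\kappa_\ell(\rho^2))$ and the standard Gaussians $\eta_1,\eta_2$ are independent. This matrix is uniformly positive definite, because $\beta>0$. We have $\mathbb E\Sigma_1=\Sigma_1^\circ$, and conditioning on $X$ shows that $\mathcal T_\ell(\Sigma_\ell^\circ)=\Sigma_{\ell+1}^\circ$.

The map $\mathcal T_\ell$ is smooth near $\Sigma_\ell^\circ$, since derivatives fall on the Gaussian density. It has polynomial growth everywhere. So whenever $\Sigma_\ell^\circ+H\succeq0$,
$$\big\|\mathcal T_\ell(\Sigma_\ell^\circ+H)-\Sigma_{\ell+1}^\circ-\mathcal T_\ell'(\Sigma_\ell^\circ)H\big\|\le C\|H\|^2(1+\|H\|)^C.\tag{12}$$
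By (12) and the moment bounds for averages of independent variables, induction shows that $\sqrt n\,\|\Sigma_\ell-\Sigma_\ell^\circ\|$ has bounded moments of every order. Taking expectations in (12), a second induction gives
$$\|\mathbb E\Sigma_\ell-\Sigma_\ell^\circ\|=O(1/n).\tag{13}$$
Put $Y(\rho)=F_\rho(\rho\zeta)$. The triple $(f(x_1),f(x_2),Y(\rho))$ has second moment matrix $\mathbb E\Sigma_d-\beta^2\mathbf 1\mathbf 1^{\mathsf T}$.

*Part (2).* The inputs $x_1,x_2$ have correlation $r=\rho^2$. By Mehler's formula and (13),
$$\mathbb E\sum_jr^j\|f_j\|^2=\mathbb Ef(x_1)f(x_2)\to\kappa_d(r)-\beta^2 .$$
The first diagonal entry gives the case $r=1$. For $r<1$ it follows that
$$\limsup_n\ \mathbb E\sum_{j>J}\|f_j\|^2\le\frac{\kappa_d(1)-\kappa_d(r)}{1-r^J}.$$
Now let $J\to\infty$ and then $r\to1$.

*Part (1).* Take $\rho_0=1/2$. The entries of $\Sigma_d^\circ$ in positions $12$, $13$, $23$ and $33$ are equal. Since $x_1'$ and $x_2'$ are independent, (13) gives
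$$\mathbb E\big(\mathbb E_{x_1'}f(x_1)-Y(\rho)\big)^2=\mathbb E\big(f(x_1)-Y(\rho)\big)\big(f(x_2)-Y(\rho)\big)=O(1/n).$$
Also $\mathbb E_{x_1'}f(x_1)=\sum_i\rho^i\mathcal Hf_i(\zeta)$. Let $\mathsf J_j$ be the projection onto the $j$-th Hermite subspace in $\zeta$, and put
$$e(\rho)=\mathsf J_jY(\rho)-\rho^j\mathcal Hf_j .$$
In the $L^2$ norm over both the network and $\zeta$, we have shown that $\sup_\rho\|e(\rho)\|=O(n^{-1/2})$.

Every fixed $\rho$-derivative of $Y$ has bounded moments. Indeed, the $i$-th derivative of a preactivation is conditionally centered Gaussian. Its variance is at most $\beta^2$ plus the mean square of the $i$-th derivatives of the previous layer's outputs. All derivatives of $(z,\rho)\mapsto\varphi_{\ell,\rho}(z)$ have polynomial growth in $z$, so the claim follows by induction on the layer. Hence every fixed derivative of $e$ is bounded in $L^2$, uniformly in $n$.

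Apply Taylor's theorem on $[0,\delta]$, together with the equivalence of norms on polynomials of degree less than $M$. For $j<M$ and $\delta\le1/2$, this gives
$$\|e^{(j)}(0)\|\le C_M\Big(\delta^{-j}\sup\|e\|+\delta^{M-j}\sup\|e^{(M)}\|\Big).$$
With $M=10j$ and $\delta=n^{-1/(2M)}$, the right side is $O(n^{-9/20})$.

Finally, $Y^{(j)}(0)$ equals $j!\,[F]_j(\zeta)$ plus a polynomial in $\zeta$ of degree less than $j$. For $P$ homogeneous of degree $j$ we have $\mathsf J_jP=\mathcal HP$. Thus
$$e^{(j)}(0)=j!\,\mathcal H\big([F]_j-f_j\big),$$
and (P4) gives part (1). ∎
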